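# THE NUMBER OF STRATEGIES THAT CLOSE A QUASICONVEX MINIMAX GAP: A BOUND WITH OPTIMAL DEPENDENCE ON HOMOLOGICAL DEGREE

Claude

*Autonomous unpublished manuscript*

A minimax theorem says that one strategy of the maximizing player, fixed in advance, guarantees as much as his best replies. Hoang Tuy [11] obtained such a theorem from connectedness alone and showed that separation and duality can be founded on it. When the level sets of the pay-off have several components, or holes, one strategy is in general not enough. One may then ask for the least $N$ such that

$$\gamma:=\inf_{x\in C}\ \sup_{y\in D}F(x,y)=\max_{y^1,\dots,y^N\in D}\ \inf_{x\in C}\ \max_{i}F(x,y^i).\tag{0.1}$$

For $F$ convex in $x$, this is the number of non-zero multipliers needed in a dual solution. Helly's theorem bounds it by $\dim C+1$, which is of no use in infinite dimension.

We determine here, up to an additive term, how $N$ depends on the topology of the individual level sets. Let $C$ be convex and $D$ compact Hausdorff. Let $F$ be quasiconvex and upper semi-continuous on segments in $x$, and upper semi-continuous in $y$, with $\gamma$ finite. Suppose that the reduced mod 2 Betti numbers $b_t$ of every set $\{y:F(x,y)\ge\gamma\}$ satisfy

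$$\sum_t b_t\le r,\qquad \sum_t t\,b_t\le w .$$

We prove that **$w+r^2+1$ strategies always suffice**, whatever the dimensions of $C$ and $D$, and that for all $r\ge1$, $w\ge0$ **as many as $w+r+1$ may be needed**. Thus the dependence on $w$ is optimal, including its coefficient, and the bound is exact for $r=1$. For $r\ge2$ we do not close the remaining gap $r^2-r$, which is independent of $w$. The upper bound even holds when each degree $t$ is replaced by its position in the list of degrees that occur, so that the size of the degrees plays no part.

Section 1 contains three lemmas in which no topology appears. In section 2 they are combined to prove the minimax theorem, first under purely topological assumptions. Section 3 gives the lower bound. In section 4 we deduce a duality theorem, a theorem on convex hulls and a colouring theorem.

## 1. TENSOR POWERS OVER THE FIELD OF TWO ELEMENTS AND A DISCRETE MAXIMUM PROBLEM

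Throughout, $\mathbb F$ is the field of two elements. For integers $d_1\ge\dots\ge d_n\ge0$, let $V_d$ be the graded $\mathbb F$-space with basis $e_1,\dots,e_n$, where $e_i$ has degree $d_i$. Let $G_d$ be its group of degree-preserving automorphisms. It is a product of groups $GL_k(\mathbb F)$.

A *strict partition* is a sequence of integers $\lambda_1>\dots>\lambda_l>0$, completed by zeros when necessary. We put $|\lambda|=\sum\lambda_i$ and denote by $h_1,h_2,\dots$ the column heights of its Young diagram. If $l\le n$, we set

$$u_\lambda=\bigotimes_j\,(e_1\wedge\dots\wedge e_{h_j})\in V_d^{\otimes|\lambda|},$$

where a wedge stands for the sum of the tensor products of its factors in all possible orders. This vector has degree $\langle\lambda,d\rangle$. The symmetric group $S_{|\lambda|}$ acts on $V^{\otimes|\lambda|}$ by permuting the factors.

**LEMMA 1:** *For every strict partition $\lambda$ with $l$ parts there is an idempotent $\varepsilon_\lambda\in\mathbb F[S_{|\lambda|}]$ with the following properties.*

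*a) $\varepsilon_\lambda V^{\otimes|\lambda|}=0$ if $\dim V<l$. In particular, for $l\ge2$, $\varepsilon_\lambda$ annihilates the trivial module.*

*b) If $d$ has length $n\ge l$, then $\varepsilon_\lambda V_d^{\otimes|\lambda|}$ contains $u_\lambda$ and vanishes in degrees greater than $\langle\lambda,d\rangle$.*

*Proof.* Index the tensor factors by the cells of the diagram, so that a basis tensor is a filling of the diagram with symbols $1,2,\dots$. Let $\kappa$ be the sum of the permutations that preserve every column, and let $\pi$ be the permutation that reverses every row. Since $\mathbb F[S_{|\lambda|}]$ is finite, some positive power of $\kappa\pi$ is idempotent. We take it as $\varepsilon_\lambda$.

The image of $\varepsilon_\lambda$ lies in that of $\kappa$. In characteristic 2, $\kappa$ annihilates every filling with a repeated symbol in some column. This gives a) and the bound on the degrees in b).

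It remains to check that $\kappa\pi u_\lambda=u_\lambda$. The computation is that of James [13, §10]. Call a filling *full* if its $j$-th column contains each of $1,\dots,h_j$, for every $j$. Then $u_\lambda$ is the sum of the full fillings, and $\kappa f=u_\lambda$ for each full $f$. A filling that contains each symbol $i$ exactly $\lambda_i$ times and has no repetition in a column is necessarily full. Hence $\kappa\pi u_\lambda=z\,u_\lambda$, where $z$ is the number of fillings $f$ for which both $f$ and $\pi f$ are full.

In such a filling the symbol $i$ occurs once in each of the columns $1,\dots,\lambda_i$, both before and after the reversal. For a cell in row $a$, the two column numbers add up to $\lambda_a+1$. So the mean of $\lambda_a$ over the cells containing $i$ equals $\lambda_i$. As the parts are distinct, the symbol 1 must fill the first row, then the symbol 2 the second row, and so on. Thus $z=1$. ∎

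The next lemma uses two known facts. Let $K$ be the algebraic closure of $\mathbb F$. Let $\mathbf G$ be a product of groups $GL_k(K)$, with Weyl group $\Omega$, and let $G$ be the corresponding product of the groups $GL_k(\mathbb F)$.

(S1) Consider a simple rational $\mathbf G$-module whose highest weight has, within each factor, all consecutive differences equal to 1. Its restriction to $G$ is the Steinberg module $\mathrm{St}$. This module is projective, and its Brauer character is given by the Steinberg character $\chi$ (see [12, Chapter 9]).

(S2) One has $\chi^2=|\Omega|^{-1}\sum_{\sigma\in\Omega}\mathrm{Ind}_{T_\sigma}^G1$, where $T_\sigma$ is the group of $\mathbb F$-points of a maximal torus of type $\sigma$ (see [4, 7.3 and 7.14]). Each $T_\sigma$ has odd order. The group $T_1$ consists of the invertible diagonal matrices over $\mathbb F$, and so is trivial.

The square of the Steinberg character is studied for other purposes in [10].

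**LEMMA 2:** *Let $d$ have length $n$. Let $\lambda,\mu$ be strict partitions with at most $n$ parts, such that*

$$\lambda_i-\lambda_{i+1}=\mu_i-\mu_{i+1}=1\quad\text{whenever } d_i=d_{i+1}.$$

*Then every simple $\mathbb F[G_d]$-module is a quotient of the component of degree $\langle\lambda+\mu,d\rangle$ of $\varepsilon_\lambda V_d^{\otimes|\lambda|}\otimes\varepsilon_\mu V_d^{\otimes|\mu|}$.*

*Proof.* By Lemma 1 this component is $W_\lambda\otimes W_\mu$, where $W_\lambda$ is the component of degree $\langle\lambda,d\rangle$ of $\varepsilon_\lambda V_d^{\otimes|\lambda|}$, and similarly for $\mu$.

Let $\mathbf G$ be the group of graded automorphisms of $V_d\otimes K$. It acts rationally on $W_\lambda\otimes K$. The vector $u_\lambda$ has weight $\lambda$ and is fixed by the upper unitriangular matrices, so the simple module of highest weight $\lambda$ is a composition factor. By (S1), $\mathrm{St}$ is a subquotient of the $K[G_d]$-module $W_\lambda\otimes K$. Being projective, and therefore also injective, it is a direct summand. The same holds for $\mu$. Hence $\mathrm{St}\otimes\mathrm{St}$ is a direct summand of $W_\lambda\otimes W_\mu\otimes K$.

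Let $S$ be a simple $\mathbb F[G_d]$-module, and let $\varphi$ be the Brauer character of $L=S\otimes K$. Since $\mathrm{St}\otimes\mathrm{St}$ is projective, (S2) gives

$$\dim\mathrm{Hom}_{G_d}(\mathrm{St}\otimes\mathrm{St},L)=\frac1{|G_d|}\sum_{g\text{ of odd order}}\chi(g)^2\varphi(g^{-1})=\frac1{|\Omega|}\sum_{\sigma}\dim L^{T_\sigma}\ge\frac{\dim L}{|\Omega|}>0 .$$

The formation of Hom commutes with extension of the field. So there is a non-zero homomorphism $W_\lambda\otimes W_\mu\to S$, and it is onto. ∎

The third lemma is responsible for the coefficient 1 of $w$ in our bound. It is a variant, with a margin, of the tropical combinatorial Nullstellensatz of Grigoriev and Podolskii [9]. Let $t_0<t_1<\dots$ be integers, and put $\iota(t_j)=j$.

**LEMMA 3:** *Let $\Lambda$ be a non-empty finite set of $n$-vectors with entries among the $t_j$. Let $c$ be an integer-valued function on $\Lambda$, and $\beta$ an $n$-vector of non-negative integers. Then there is $d\in\Lambda$ such that, with*

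$$\nu_i=\beta_i+\iota(d_i),\qquad g=c(d)+\langle\nu,d\rangle,$$

*every $d'\in\Lambda$ satisfies*

$$c(d')+\langle\nu,d'\rangle\le g,\tag{1.1}$$

$$c(d')+\langle\nu,d'\rangle\le g-2\quad\text{if }\ \langle\nu,d'\rangle>\langle\nu,d\rangle.\tag{1.2}$$

*Proof.* Define $\psi(t_0)=0$ and $\psi(t_{j+1})=\psi(t_j)+(j+1)(t_{j+1}-t_j)$. The slopes of $\psi$ are at most $j$ to the left of $t_j$ and at least $j+1$ to the right of it. Hence $\psi(t_k)-\psi(t_j)-j(t_k-t_j)$ is always non-negative, and is at least 1 when $k>j$.

Put $\Phi(d)=\langle\beta,d\rangle+\sum_i\psi(d_i)$ and $\Psi=c+\Phi$. Among the points where $\Psi$ is largest, choose $d$ with $\Phi(d)$ largest. For $d'\in\Lambda$ the number

$$\delta=\Phi(d')-\Phi(d)-\langle\nu,d'-d\rangle$$

is non-negative, and is at least 1 if $d'_i>d_i$ for some $i$. Moreover,

$$g-c(d')-\langle\nu,d'\rangle=\Psi(d)-\Psi(d')+\delta,$$

which proves (1.1).

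If $\langle\nu,d'-d\rangle>0$, then $d_i'>d_i$ for some $i$, so $\delta\ge1$. Also $\Phi(d')>\Phi(d)$, so $\Psi(d)-\Psi(d')\ge1$ by the choice of $d$. This proves (1.2). ∎

## 2. THE MINIMAX THEOREM WITH SEVERAL STRATEGIES

All homology and cohomology is taken with coefficients in $\mathbb F$. A manifold is *acyclic* if it has the singular homology of a point. For a non-empty compact Hausdorff space $Z$, let $b_t(Z)$ be the dimension of its reduced Čech cohomology in degree $t$.

Given a family of such spaces, let $t_0<t_1<\dots$ be the degrees $t$ for which $b_t(Z)\neq0$ for some member $Z$. Put

$$r(Z)=\sum_j b_{t_j}(Z),\qquad w(Z)=\sum_j j\,b_{t_j}(Z).$$

We say that the family has *property* $(B_N)$ if every member satisfies

$$w(Z)+r(Z)^2+1\le N.\tag{2.1}$$

The list of the $t_j$ is then finite, and every subfamily has property $(B_N)$ as well.

*Example.* Since $j\le t_j$, the conditions $\sum b_t\le r$ and $\sum t\,b_t\le w$ imply $(B_N)$ with $N=w+r^2+1$. If $\sum b_t\le r$ and at most $s\ge1$ degrees occur, however large they are, one may take $N=r(s-1)+r^2+1$. Non-empty compact convex sets have property $(B_1)$.

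**THEOREM 1:** *Let $X$ be an acyclic topological manifold without boundary, $D$ a compact Hausdorff space, and $R$ a closed subset of $X\times D$. Put*

$$D(x)=\{y:(x,y)\in R\},\qquad U(y)=\{x:(x,y)\notin R\}.$$

*Assume that: 1) every finite intersection of the sets $U(y)$ is empty or acyclic; 2) the sets $D(x)$ are non-empty and their family has property $(B_N)$. Then some set of at most $N$ points meets every $D(x)$.*

*Proof.* Suppose that no such set exists, and let $m=\dim X$. We use the following standard facts of sheaf theory on locally compact Hausdorff spaces [14, Chapters II and III]:

- the stalks of the derived direct image with proper supports are the compactly supported cohomology groups of the fibres;
- the Künneth formula for fibre products;
- Poincaré duality $H_c^q(U)\cong H_{m-q}(U)$, natural in the open set $U\subset X$;
- the vanishing of $H_c^q(X;\mathcal G)$ for $q>m$ and every sheaf $\mathcal G$.

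For a complex of sheaves, $H_c^*$ denotes hypercohomology with compact supports. Tensor products are over $\mathbb F$, and so are exact.

**I.** We first translate the assumption into a statement about tensor powers.

Let $\mathcal F$ be the direct image, under the proper map $R\to X$, of an injective resolution of the constant sheaf. Its stalk at $x$ has cohomology $H^*(D(x))$. Since every $D(x)$ is non-empty, the constants give an exact sequence of complexes

$$0\to\mathbb F_X\to\mathcal F\to\mathcal A\to0.\tag{2.2}$$

The graded cohomology sheaf $\mathcal H=\bigoplus_t\mathcal H^t$ of $\mathcal A$ has as its stalk at $x$ the reduced cohomology of $D(x)$. We claim that, for $1\le M\le N$,

$$H_c^*(X;\mathcal A^{\otimes M})\ \text{ is one-dimensional and lies in degree } m-M.\tag{2.3}$$

For $1\le k\le N$ consider

$$R_k=\{(x,y^1,\dots,y^k):\ y^i\in D(x)\text{ for all }i\}.$$

The fibre of $R_k\to D^k$ over $(y^1,\dots,y^k)$ is $X\setminus U$, where $U=\bigcup_iU(y^i)$. Some $D(x)$ misses all the $y^i$, so the open sets $U(y^i)$ have a common point. By 1), all their intersections are acyclic, and by Mayer–Vietoris so is $U$. Poincaré duality shows that $H_c^*(U)\to H_c^*(X)$ is an isomorphism, whence $H_c^*(X\setminus U)=0$.

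This holds for every fibre, so $H_c^*(R_k)=0$. Projecting $R_k$ to $X$ instead, and using the Künneth formula, we obtain $H_c^*(X;\mathcal F^{\otimes k})=0$.

Now (2.2) yields exact sequences

$$0\to\mathcal A^{\otimes(i-1)}\otimes\mathcal F^{\otimes k}\to\mathcal A^{\otimes(i-1)}\otimes\mathcal F^{\otimes(k+1)}\to\mathcal A^{\otimes i}\otimes\mathcal F^{\otimes k}\to0 .$$

By induction on $i$, we get $H_c^*(X;\mathcal A^{\otimes i}\otimes\mathcal F^{\otimes k})=0$ whenever $k\ge1$ and $i+k\le N$. Taking $k=0$, we find $H_c^q(X;\mathcal A^{\otimes i})\cong H_c^{q+1}(X;\mathcal A^{\otimes(i-1)})$ for $1\le i\le N$. Since $H_c^*(X)$ is one-dimensional and lies in degree $m$, (2.3) follows.

**II.** We next apply non-linear functors to $\mathcal H$.

By a *functor* we shall mean a covariant functor $T$, not necessarily additive, from finite-dimensional graded $\mathbb F$-spaces concentrated in the degrees $t_j$ to finite-dimensional $\mathbb F$-spaces. Extend $T$ to spaces of any dimension by taking the direct limit over finite-dimensional graded subspaces. The extension commutes with filtered direct limits. Therefore the sheaf $T(\mathcal H)$ associated with the presheaf $U\mapsto T(\mathcal H(U))$ has stalks $T(\mathcal H_x)$. In particular, exact sequences of functors give exact sequences of sheaves.

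Consider the statement:

$(A_n)$ *If $T(V)=0$ whenever $\dim V<n$, then $H_c^*(X;T(\mathcal H))=0$.*

It holds for large $n$, because the stalks of $\mathcal H$ have bounded dimension. We shall show that $(A_{n+1})$ implies $(A_n)$ for $n\ge2$, and that $(A_2)$ is impossible. This will prove the theorem. So fix $n\ge1$ and assume $(A_{n+1})$.

A *type* is a vector $d=(d_1\ge\dots\ge d_n)$ with entries among the $t_j$. There are finitely many types. Let $P_d(V)$ be the space with a basis consisting of the injective graded maps $a:V_d\to V$. A map $f:V\to V'$ sends the basis element $a$ to $fa$ if $fa$ is injective, and to 0 otherwise. This makes $P_d$ a functor, and each $P_d(V)$ is a free right $\mathbb F[G_d]$-module. For a finite-dimensional $\mathbb F[G_d]$-module $W$ put

$$\Gamma_d^s(W)=H_c^s\big(X;(P_d\otimes_{G_d}W)(\mathcal H)\big).$$

By freeness, a short exact sequence of modules gives a long exact sequence of these groups.

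Let $T$ vanish in dimensions less than $n$. The formula $a\otimes v\mapsto T(a)v$ defines a map

$$\bigoplus_dP_d(V)\otimes_{G_d}T(V_d)\to T(V).$$

It is natural in $V$, because a non-injective map from $V_d$ factors through a space of dimension less than $n$. It is an isomorphism when $\dim V\le n$. Its kernel and cokernel thus come under $(A_{n+1})$, and so

$$H_c^s(X;T(\mathcal H))\cong\bigoplus_d\Gamma_d^s(T(V_d)).\tag{2.4}$$

Let $\Lambda$ be the set of types $d$ for which $\Gamma_d^s(W)\ne0$ for some $s$ and $W$. For $d\in\Lambda$ let $c(d)\le m$ be the largest such $s$. By the long exact sequence, $\Gamma_d^{c(d)}$ preserves surjections and is non-zero on some simple module. Consequently

$$\Gamma_d^{c(d)}(W)\neq0\quad\text{if every simple module is a quotient of }W.\tag{2.5}$$

If $d\in\Lambda$, then $V_d$ embeds in some stalk $\mathcal H_x$, for otherwise all the sheaves defining $\Gamma_d^s$ would be zero. Then $n\le r(D(x))$ and $\sum_i\iota(d_i)\le w(D(x))$, and (2.1) gives

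$$\sum_i\iota(d_i)+n^2+1\le N.\tag{2.6}$$

**III.** Assuming $\Lambda\neq\varnothing$, we construct a direct summand of a tensor power of $\mathcal A$ that has non-zero cohomology.

Put $\rho=(n,n-1,\dots,1)$. Put $\mu=(n-1,\dots,1,0)$ if $n\ge2$, and $\mu=(1)$ if $n=1$. Apply Lemma 3 to $\Lambda$, $c$ and $\beta=\rho+\mu$. It gives $d$, $\nu$ and $g$. Define

$$\lambda_i=\rho_i+\iota(d_i).$$

Then $\lambda$ is a strict partition with $n$ parts, $\lambda+\mu=\nu$, and the assumptions of Lemma 2 hold. The number $M=|\lambda|+|\mu|$ equals $\sum\iota(d_i)+n^2$ if $n\ge2$, and $\iota(d_1)+2$ if $n=1$. By (2.6), $2\le M\le N$.

The group $S_M$ acts on the complex $\mathcal A^{\otimes M}$ by permuting the factors. No signs arise in characteristic 2. Let $\mathcal K$ be the image of the idempotent $\varepsilon=\varepsilon_\lambda\otimes\varepsilon_\mu$. It is a direct summand of $\mathcal A^{\otimes M}$. Its cohomology sheaf in degree $t$ is $T^t(\mathcal H)$, where $T^t(V)$ is the component of degree $t$ of $\varepsilon V^{\otimes M}$.

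By Lemma 1a), $T^t$ vanishes in dimensions less than $n$. In view of (2.4), the hypercohomology spectral sequence reads

$$E_2^{s,t}=\bigoplus_{d'\in\Lambda}\Gamma_{d'}^s(T^t(V_{d'}))\ \Longrightarrow\ H_c^{s+t}(X;\mathcal K).$$

By Lemma 1b), $E_2^{s,t}\ne0$ is possible only if

$$s\le c(d')\quad\text{and}\quad t\le\langle\nu,d'\rangle\quad\text{for some }d'\in\Lambda.\tag{2.7}$$

By Lemma 2 and (2.5), the term at $(s,t)=(c(d),\langle\nu,d\rangle)$ is non-zero. Its total degree is $g$.

A differential leaving this position ends in total degree $g+1$, where all terms vanish by (2.7) and (1.1). A differential entering it, on the second or a later page, starts at a position with $s+t=g-1$ and $t>\langle\nu,d\rangle$. All such terms vanish by (2.7) and (1.2). The term therefore survives, and

$$H_c^g(X;\mathcal K)\ne0.\tag{2.8}$$

**IV.** Let $n\ge2$, and suppose $\Lambda\ne\varnothing$. By (2.3), $H_c^*(X;\mathcal A^{\otimes M})$ is one-dimensional over $\mathbb F$, so $S_M$ acts on it trivially. By Lemma 1a), $\varepsilon$ acts on it as zero. Thus $H_c^*(X;\mathcal K)=0$, contrary to (2.8). Hence $\Lambda=\varnothing$, and (2.4) gives $(A_n)$.

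We have now established $(A_2)$ and may take $n=1$. By (2.3), $H_c^{m-1}(X;\mathcal A)\ne0$, so $H_c^s(X;\mathcal H^t)\ne0$ for some $s,t$ with $s+t=m-1$. Apply (2.4) to the functor that takes the component of degree $t$. It shows that the type $d'=(t)$ belongs to $\Lambda$ and that $c(d')\ge s$. Part III therefore applies, with $\nu=(M)$, and (1.1) gives

$$g\ge c(d')+Mt\ge s+t=m-1>m-M .$$

Now (2.8) contradicts (2.3). ∎

Let $C$ be a non-empty convex subset of a real linear space, $D$ a non-empty compact Hausdorff space, and $F$ a real function on $C\times D$. Define $\gamma$ as in (0.1), and put

$$D_\alpha(x)=\{y\in D:F(x,y)\ge\alpha\}.$$

**THEOREM 2:** *Assume that: 1) for every $y$, $F(\cdot,y)$ is quasiconvex and is upper semi-continuous on every segment of $C$; 2) for every $x$, $F(x,\cdot)$ is upper semi-continuous. Let $\alpha\le\gamma$ be a real number such that the family $\{D_\alpha(x):x\in C\}$ has property $(B_N)$. Then there are $y^1,\dots,y^N\in D$ such that*

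$$(\forall x\in C)\qquad\max_iF(x,y^i)\ge\alpha.\tag{2.9}$$

*If property $(B_N)$ holds for $\alpha=\gamma$, or for a sequence of levels $\alpha\le\gamma$ tending to $\gamma$, then (0.1) holds.*

*Proof.* By 2), the sets $D_\alpha(x)$ are compact and non-empty. Let $A$ be a non-empty finite subset of $C$, and let $X$ be the relative interior of its convex hull. Put

$$R=\{(x,y)\in X\times D:F(x,y)\ge\alpha\}.$$

The sets $U(y)$ are convex and open along every line. Since $X$ is finite-dimensional, they are open in $X$.

The set $R$ is closed. Indeed, if $x\in U(y)$, choose a simplex with vertices in $U(y)$ that is a neighbourhood of $x$ in $X$. By 2), its vertices lie in $U(y')$ for all $y'$ near $y$. By convexity, so does the whole simplex.

Theorem 1 now gives $y^1,\dots,y^N$ with $\max_iF(x,y^i)\ge\alpha$ on $X$. Every point of $A$ is an end of a segment whose other points lie in $X$. So, by 1), the inequality holds on $A$ too.

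The closed subsets $\{(y^1,\dots,y^N):\max_iF(x,y^i)\ge\alpha\}$ of $D^N$, for $x\in C$, thus have the finite intersection property. Compactness gives (2.9).

Finally, $\inf_x\max_iF(x,y^i)$ is upper semi-continuous on $D^N$ and never exceeds $\gamma$. It attains its maximum, which is at least every level $\alpha$ for which (2.9) can be satisfied. This gives the last assertion. ∎

*Remark.* The theorems based on connectedness, such as those of Tuy [11], König [15], and Greco and Horvath [8], concern a single strategy. The case $N=1$ of Theorem 2, where all level sets are acyclic, is not claimed as new. It belongs to the line of Debreu [3] and of the Eilenberg–Montgomery theorem [5]. Our continuity assumptions correspond to alternative b) of [11, Theorem 6]. We do not treat functions that are only lower semi-continuous in $x$, as in Sion [20].

For several strategies, the classical bound is $\dim C+1$, due for convex games to Bohnenblust, Karlin and Shapley [2]. Helly and Radon numbers have been bounded by the Betti numbers of all intersections of a family [7], [17], and these bounds depend on the ambient dimension. Theorem 2 involves no dimension and assumes nothing about intersections of the sets $D_\alpha(x)$.

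As to the method, Bárány and Karasev [1] use fibrewise joins and the Leray spectral sequence in their study of Carathéodory numbers. The filtration of functors by dimension in part II comes from generic representation theory [16]. Splitting tensor powers by idempotents of the symmetric group is a device of J. Smith in stable homotopy theory [18, Appendix C].

## 3. A LOWER BOUND GIVEN BY QUADRATIC FORMS

**THEOREM 3:** *For all integers $r\ge1$ and $w\ge0$ there are a finite-dimensional linear space $C$, a compact metric space $D$ and a continuous function $F$, linear in $x$, such that $\gamma=0$, every set $D_0(x)$ satisfies*

$$\sum_tb_t\le r,\qquad\sum_tt\,b_t\le w,$$

*and (0.1) fails for every $N<w+r+1$.*

*Proof.* Let $H$ be the hemisphere of unit vectors $y=(y_0,\dots,y_{w+1})\in\mathbb R^{w+2}$ with $y_0\ge0$. Let $D$ consist of $H$ and of $r-1$ isolated points $z_1,\dots,z_{r-1}$. Let $C$ be the space of pairs $x=(Q,\xi)$, where $Q$ is a quadratic form on $\mathbb R^{w+2}$, $\xi\in\mathbb R^{r-1}$, and $\operatorname{tr}Q+\sum\xi_i=0$. Put

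$$F(x,y)=Q(y)\quad(y\in H),\qquad F(x,z_i)=\xi_i .$$

The values of $F(x,\cdot)$ at the coordinate vectors and at the $z_i$ add up to zero, and $0\in C$. Hence $\gamma=0$.

We show that $\{y\in H:Q(y)\ge0\}$ is empty, contractible, or homotopy equivalent to a sphere of dimension at most $w$. The bounds on the Betti numbers of $D_0(x)$ follow from this. The set has the homotopy type of the cone

$$Z=\{y\ne0:\ y_0\ge0,\ Q(y)\ge0\}.$$

Diagonalize $Q$ on the hyperplane $y_0=0$ and complete the squares. After a linear change of coordinates that leaves the function $y_0$ unchanged, we have either

$$Q=\sum_{i\ge0}a_iy_i^2\qquad\text{or}\qquad Q=y_0y_1+\sum_{i\ge2}a_iy_i^2 .$$

Shrinking to zero the coordinates with $a_i<0$ does not decrease $Q$ and never carries a point of $Z$ to the origin. It is therefore a deformation retraction of $Z$.

In the first case, what remains is a closed half-space or a subspace of $\{y_0=0\}$, with the origin removed. The former is contractible. The latter is empty or has the homotopy type of a sphere of dimension at most $w$.

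In the second case, apply next the homotopy

$$(y_0,y_1)\mapsto((1-s)y_0,\ y_1+sy_0),\qquad 0\le s\le1 .$$

The remaining $a_i$ are non-negative, so the new value of $Q$ is at least $(1-s)Q(y)\ge0$. The origin could be reached only from a point $(y_0,-y_0,0,\dots,0)$, which is not in $Z$. We again obtain a deformation retraction onto a subspace of $\{y_0=0\}$ with the origin removed.

Now take a set of fewer than $w+r+1$ points of $D$. If it omits some $z_i$, put $Q=-|y|^2$ and $\xi_j=-1$ for $j\ne i$, and choose $\xi_i$ so that $x\in C$. Otherwise it contains at most $w+1$ points of $H$, and these are orthogonal to some unit vector $v$. Then put all $\xi_j=-1$ and

$$Q=(w+r+1)\langle v,y\rangle^2-|y|^2 .$$

In both cases $x\in C$ and $F(x,\cdot)=-1$ on the chosen set. So (0.1) fails. ∎

**COROLLARY:** *Consider the functions satisfying 1) and 2) of Theorem 2, with $\gamma$ finite, whose sets $D_\gamma(x)$ all satisfy $\sum b_t\le r$ and $\sum t\,b_t\le w$, where $r\ge1$. The least number $N(r,w)$ for which (0.1) holds throughout this class satisfies*

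$$w+r+1\le N(r,w)\le w+r^2+1 .$$

*In particular, $N(1,w)=w+2$.*

Thus, if every level set has the mod 2 cohomology of a point or of a sphere of dimension at most $w$, then $w+2$ strategies suffice, and $w+1$ do not always suffice.

## 4. DUALITY, CONVEX HULLS AND COLOURINGS AS COROLLARIES OF THE MINIMAX THEOREM

Following the direction taken in [11], we pass from minimax to duality. The first consequence is a theorem of the alternative for infinitely many convex inequalities in any number of unknowns. The sets $C$ and $D$ are as in Theorem 2.

**THEOREM 4:** *Let $F$ be convex in $x$ and upper semi-continuous in $y$. Assume that the system*

$$x\in C,\qquad F(x,y)<0\quad(y\in D)$$

*is inconsistent, and that the sets $D_0(x)$ of violated inequalities form a family with property $(B_N)$. Then there are $y^1,\dots,y^N\in D$ and $\theta_i\ge0$ with $\sum\theta_i=1$ such that*

$$(\forall x\in C)\qquad\sum_{i=1}^N\theta_iF(x,y^i)\ge0 .$$

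*Proof.* A finite convex function on a segment is upper semi-continuous, and inconsistency gives $\gamma\ge0$. By Theorem 2 with $\alpha=0$, some $N$ of the inequalities are already inconsistent. By the theorem of Fan, Glicksberg and Hoffman [6], if finitely many real convex functions on a convex set are nowhere simultaneously negative, then some convex combination of them is non-negative everywhere. ∎

Applied to $F-\gamma$, this says that in a convex game whose sets $D_\gamma(x)$ have property $(B_N)$, the maximizing player has an optimal mixed strategy with at most $N$ atoms.

**THEOREM 5:** *Let $\varphi$ be a continuous map of a compact Hausdorff space $D$ into a Hausdorff locally convex space $E$, and let $z$ lie in the closed convex hull of $\varphi(D)$. If the family of sets*

$$\{y\in D:\langle x,\varphi(y)-z\rangle\ge0\},\qquad x\in E^*,$$

*has property $(B_N)$, then $z$ is a convex combination of at most $N$ points of $\varphi(D)$.*

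*Proof.* Take $C=E^*$ and $F(x,y)=\langle x,\varphi(y)-z\rangle$. The system of Theorem 4 is inconsistent, because $D$ is compact and $z$ lies in the closed convex hull. So every $x\in E^*$ is non-negative at some fixed vector $\sum\theta_i\varphi(y^i)-z$. This vector must be zero. ∎

The example of section 3 applies to both theorems, so their dependence on $w$ cannot be improved either. For Theorem 5, take $\varphi(y)=F(\cdot,y)$ and $z=0$.

In [11] a minimax proposition yields Gallai's colouring theorem. Ours also has a consequence for colourings. Consider a finite hypergraph on a vertex set $V$, with edges of size at least 2. Let $\Delta$ be the simplicial complex of the subsets of $V$ that contain no edge.

**THEOREM 6:** *If the non-empty induced subcomplexes of $\Delta$ form a family with property $(B_N)$, then $V$ can be coloured with $N$ colours so that no edge is monochromatic.*

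*Proof.* Let $D$ be the realization of $\Delta$ in the standard simplex of $\mathbb R^V$. Let $C=\{x:\sum_vx_v=0\}$ and $F(x,y)=\langle x,y\rangle$, so that $\gamma=0$. Shrinking the coordinates $y_v$ with $x_v<0$, and renormalizing, is a deformation retraction of $D_0(x)$ onto the subcomplex induced on $\{v:x_v\ge0\}$. Theorem 2 therefore gives $y^1,\dots,y^N$ satisfying (2.9) with $\alpha=0$.

Suppose a vertex $v$ lay in none of their supports. Taking $x_v=|V|-1$ and $x_u=-1$ for $u\ne v$, we would have $F(x,y^i)=-1$ for all $i$, contrary to (2.9). So the $N$ supports cover $V$, and none of them contains an edge. ∎

For example, if all the induced subcomplexes have total reduced Betti number at most $r$ and no cohomology above degree $p$, then $rp+r^2+1$ colours suffice. For graphs, Kalai and Meshulam conjectured a bound depending on $r$ alone, and this was proved by Scott and Seymour [19]. Theorem 6 does not imply their result, but it applies to hypergraphs and its bound is explicit.
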